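# Existence of Equivariant Lifts for Amenable Groups, Flag Manifolds and Primitive Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant observers on a homogeneous space are built from an equivariant lift of the kinematics to the symmetry group. Mahony, Hamel and Trumpf stated that every equivariant system has such a lift. That statement is false, already for attitude and altitude kinematics with $\mathbf{SE}(3)$ symmetry. This paper determines exactly when it is true for three classes of transitive actions of connected Lie groups. For an amenable group it is true if and only if the homogeneous space is reductive, and every failure is witnessed by a system with finite-dimensional input. On a flag manifold of a semisimple group, with lifts required to be continuous in the input, it is true if and only if the marked Dynkin diagram avoids three explicit patterns. For effective primitive actions it is true outside three explicit families. The equivariant error dynamics remain available on every homogeneous space, whether or not a lift exists.

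## 1 Introduction

Symmetry is a standard tool in observer design for robotic systems. Mahony *et al.* [1] used it to obtain almost globally stable attitude observers. Bonnabel *et al.* [2] developed symmetry-preserving observers, which led to the invariant extended Kalman filter [3]. For a state space on which a Lie group acts transitively, Mahony, Hamel and Trumpf [4] place the observer on the group and drive it by an *equivariant lift* of the system. Their main existence result [4, Theorem 4.13] asserts that every equivariant system has such a lift. It is quoted in support of the generality of the equivariant filter [5] and in the survey [6].

A lift is determined only up to the Lie algebra of the stabilizer, as recalled recently by van Goor and Forbes [7]. The question is whether this freedom can be resolved equivariantly. Several classical results bear on it. On a reductive homogeneous space, Nomizu's canonical connection [8] lifts every system. Flag manifolds are not reductive, but carry the invariant splitting operators of Čap *et al.* [9], which lift every vector field in geometries such as the projective and conformal ones. Čap and Souček [10] constructed splitting operators from the Casimir operator when certain eigenvalues are distinct, and their method underlies §5. Onishchik [11] and Demazure [12] determined the complex flag manifolds with more holomorphic vector fields than the group supplies. We know of no earlier counterexample to [4, Theorem 4.13], and of no classification of the spaces on which it holds.

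This paper replaces that theorem by necessary and sufficient conditions. Symmetry groups are connected throughout. The contributions are:

- A rigid-body system with $\mathbf{SE}(3)$ symmetry that has no equivariant lift, even a nonlinear or discontinuous one (Proposition 3.4).
- A complete answer for amenable groups. All systems lift if and only if all systems with finite-dimensional input lift, if and only if the space is reductive (Theorem 4.4). Among matrix groups, the validity of this criterion for all transitive actions characterises amenability (Corollary 5.6).
- A complete answer for flag manifolds. All systems have lifts continuous in the input if and only if there is no *exceptional root* (Theorem 5.3). Some flag manifolds fail this test although every system with finite-dimensional input lifts (Proposition 5.4).
- A complete answer for effective primitive actions of arbitrary connected Lie groups (Theorem 5.5).

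Amenable groups include $\mathbf{SO}(3)$, $\mathbf{SE}(3)$, the extended pose groups, the similarity and Galilean groups, and their products and tangent groups. Flag manifolds include bearings under the homography group $\mathbf{SL}(3)$. We do not classify all imprimitive actions of non-amenable groups.

Section 2 fixes notation, and Section 3 formulates the problem and gives the counterexample. Sections 4 and 5 prove the classifications. Section 6 returns to observer design.

### 1.1 Lift design program

The results suggest the following replacement for the lifting step in [4].

1. Look for a stabilizer-invariant complement to the stabilizer algebra. If one exists, use Proposition 3.3.
2. On a flag manifold without exceptional roots, use the differential operator (5.4).
3. Otherwise, for finite-dimensional input, solve the linear equations of Lemma 3.2 for the particular system. If the group is amenable, Theorem 4.4 shows that some systems will have no solution.
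4. If no equivariant lift exists, use the observer (6.1).

## 2 Notation and Preliminaries

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$, and let $\phi$ be a smooth transitive right action of $G$ on a manifold $\mathcal M$. Fix an origin $o\in\mathcal M$. Its stabilizer $H$, which need not be connected, has Lie algebra $\mathfrak h$. Write $\mathrm d\phi_\xi:\mathfrak g\to T_\xi\mathcal M$ for the differential at the identity of $X\mapsto\phi_X(\xi)$. We identify $T_o\mathcal M$ with $\mathfrak g/\mathfrak h$ through $\mathrm d\phi_o$.

It is convenient to use the left action $X\cdot\xi=\phi_{X^{-1}}(\xi)$. The group acts on the vector fields $\mathfrak X(\mathcal M)$ by pushforward, and on $C^\infty(\mathcal M,\mathfrak g)$ by $(X\cdot s)(\xi)=\operatorname{Ad}_Xs(X^{-1}\cdot\xi)$. Both spaces carry the $C^\infty$ topology. The map
$$
\pi:C^\infty(\mathcal M,\mathfrak g)\to\mathfrak X(\mathcal M),\qquad (\pi s)(\xi)=\mathrm d\phi_\xi\, s(\xi),
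$$
commutes with $G$ [4, Proposition 2.1].

An *$H$-map* is an $H$-equivariant linear map. For an $H$-module $E$, the invariants are $E^H$. The coinvariants $E_H$ are the quotient of $E$ by the span of the vectors $hx-x$.

The space $\mathcal M$ is *reductive* if $\mathfrak h$ has an $\operatorname{Ad}_H$-invariant complement in $\mathfrak g$. The action is *primitive* if $\mathfrak h$ is a maximal proper subalgebra. The group $G$ is *amenable* if its semisimple Levi subgroup is compact. A complex linear algebraic group, possibly disconnected, is *reductive* if its rational modules are completely reducible. It suffices that one faithful finite-dimensional module be completely reducible.

## 3 Equivariant Lifts

In this section we state the lifting problem and show that it can be obstructed.

### 3.1 Lifting properties

**Definition 3.1.** An *equivariant system* is a continuous linear $G$-map $f:V\to\mathfrak X(\mathcal M)$, where the input space $V$ is a continuous representation of $G$ on a Hausdorff locally convex space. An *equivariant lift* is a continuous linear $G$-map $\Lambda:V\to C^\infty(\mathcal M,\mathfrak g)$ with $\pi\Lambda=f$.

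The space $\mathcal M$ has the *lifting property* if every equivariant system has an equivariant lift. It has the *finite lifting property* if this holds whenever $\dim V<\infty$.

With $\psi_X(v)=X^{-1}\cdot v$, the conditions on $\Lambda$ take the form used in [4]:
$$
\mathrm d\phi_\xi\Lambda(\xi,v)=f(\xi,v),\qquad
\Lambda(\phi_X(\xi),\psi_X(v))=\operatorname{Ad}_{X^{-1}}\Lambda(\xi,v).\tag{3.1}
$$
Continuity is automatic for finite-dimensional inputs. For infinite-dimensional inputs it is our reading of the smoothness required in [4], and it is used only in the necessity part of Theorem 5.3. Whenever we prove the lifting property, we do so by lifting the identity system $V=\mathfrak X(\mathcal M)$. Composition with $f$ then lifts every system, regardless of topology.

The next lemma is Frobenius reciprocity; compare [4, Lemma 4.12].

**Lemma 3.2.** *Let $V$ be a finite-dimensional $G$-module. Evaluation at $o$ identifies equivariant systems with $H$-maps $f_o:V\to\mathfrak g/\mathfrak h$, and their equivariant lifts with $H$-maps $\lambda:V\to\mathfrak g$ that cover $f_o$.*

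*The finite lifting property holds if and only if, for every finite-dimensional complex $G$-module $V$, every complex-linear $H$-map $V\to(\mathfrak g/\mathfrak h)_{\mathbb C}$ is covered by a complex-linear $H$-map $V\to\mathfrak g_{\mathbb C}$.*

*Proof.* The inverse constructions are
$$
f(X\cdot o,v)=X\cdot f_o(X^{-1}\cdot v),\qquad
\Lambda(X\cdot o,v)=\operatorname{Ad}_X\lambda(X^{-1}\cdot v).\tag{3.2}
$$
They are well defined by $H$-equivariance, and smooth because $G\to\mathcal M$ is a surjective submersion.

If $V$ is complex and a real-linear map $\lambda$ covers $\operatorname{Re}f_o$, then $v\mapsto\lambda(v)-i\lambda(iv)$ is complex linear and covers $f_o$. For the converse, complexify a real system and take the real part of its lift. ∎

The following consequence of the canonical connection [8] is classical.

**Proposition 3.3.** *A reductive homogeneous space has the lifting property.*

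*Proof.* An invariant complement gives an $H$-equivariant section $\sigma:\mathfrak g/\mathfrak h\to\mathfrak g$. Use $\lambda(v)=\sigma(v(o))$, for $v\in\mathfrak X(\mathcal M)$, in (3.2). ∎

### 3.2 A system with no equivariant lift

Let $(R,z)\in\mathbf{SO}(3)\times\mathbb R$ be the attitude and altitude of a rigid body. Changes of body frame define a transitive action of $\mathbf{SE}(3)$,
$$
\phi_{(Q,q)}(R,z)=(RQ,\ z+e_3^\top Rq).
$$
Take as inputs a body velocity $(\Omega,u)\in\mathfrak{se}(3)$ and an additional rotation rate $\omega\in\mathbb R$ about the vertical:
$$
\dot R=R\Omega^\times+\omega\, e_3^\times R,\qquad \dot z=e_3^\top Ru.\tag{3.3}
$$
Here $a^\times b=a\times b$.

**Proposition 3.4.** *The system (3.3) is equivariant with $\psi_X=\operatorname{Ad}_{X^{-1}}\oplus\operatorname{id}$. No map $\Lambda$ satisfies (3.1) for it.*

*Proof.* The terms in $(\Omega,u)$ equal $\mathrm d\phi_\xi(\Omega,u)$ and are therefore equivariant. The remaining vector field has flow $(R,z)\mapsto(\exp(te_3^\times)R,z)$, which commutes with $\phi$.

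The stabilizer of $o=(I_3,0)$ consists of the translations $(I_3,q)$ with $q\perp e_3$. The input $v=(0,0,1)$ is fixed by $\psi$. By (3.1), $\Lambda(o,v)$ has the form $(e_3,b)$ and is fixed by the stabilizer. However,
$$
\operatorname{Ad}_{(I_3,e_1)}(e_3,b)=(e_3,\ b+e_1\times e_3)\ne(e_3,b).\qquad∎
$$

The proof of [4, Theorem 4.13] chooses the lift of one input arbitrarily and extends it along a stabilizer orbit. Its check that this extension is well defined uses the equivariance being constructed. For the input above, no choice gives a well-defined extension.

## 4 Amenable Symmetry Groups

In this section we prove the converse of Proposition 3.3 for amenable groups. A lift may depend on derivatives of the vector field, or on its values far from the current state, so it does not directly supply an invariant complement. We obtain one by a trace argument for algebraic groups.

### 4.1 Induced modules

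In §4.1 and §4.2, $\mathsf H\subset\mathsf G$ are complex linear algebraic groups and all modules are rational.

**Assumption 4.1.** There is a closed unipotent normal subgroup $\mathsf N\subset\mathsf G$ such that $\mathsf G/\mathsf N$ and $\mathsf H/\mathsf U$ are reductive, where $\mathsf U=\mathsf H\cap\mathsf N$.

Let $\mathfrak n$ and $\mathfrak u$ be the Lie algebras of $\mathsf N$ and $\mathsf U$. Put $d=\dim\mathfrak u$ and $\chi=\bigwedge^d\mathfrak u^*$, a character of $\mathsf H/\mathsf U$.

For an $\mathsf H$-module $E$, let $\operatorname{ind}E$ be the $\mathsf G$-module of regular maps $s:\mathsf G\to E$ with $s(gh)=h^{-1}s(g)$. Write $\operatorname{ev}(s)=s(1)$ and $\mathcal O=\operatorname{ind}\mathbb C$. We use the following standard isomorphisms, natural in $E$ and in the $\mathsf G$-module $V$:
$$
\operatorname{Hom}_{\mathsf G}(V,\operatorname{ind}E)\cong\operatorname{Hom}_{\mathsf H}(V,E),\qquad
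\operatorname{ind}(E\otimes V)\cong(\operatorname{ind}E)\otimes V,\tag{4.1}
$$
$$
\mathrm H^d(\mathsf G,\operatorname{ind}E)\cong \mathrm H^d(\mathsf H,E)\cong(E\otimes\chi)_{\mathsf H}.\tag{4.2}
$$

The isomorphisms (4.1) are Frobenius reciprocity and the tensor identity [13, I.3]. The first isomorphism in (4.2) is Shapiro's lemma, valid when induction is exact [13, I.4]. Induction is exact across an affine quotient [13, I.5]. Here it factors through $\mathsf{HN}$, and both $\mathsf{HN}/\mathsf H=\mathsf N/\mathsf U$ and $\mathsf G/\mathsf{HN}=(\mathsf G/\mathsf N)/(\mathsf H/\mathsf U)$ are affine.

For the second isomorphism, reductivity gives $\mathrm H^d(\mathsf H,E)=\mathrm H^d(\mathsf U,E)^{\mathsf H/\mathsf U}$ [13, I.6]. The rational cohomology of a unipotent group equals that of its Lie algebra [14], and $\mathrm H^d(\mathfrak u,E)=(E/\mathfrak uE)\otimes\chi$. Finally, invariants and coinvariants of a reductive group agree.

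**Lemma 4.2.** *Under Assumption 4.1, let $E$ be a finite-dimensional $\mathsf H$-module.*

*(i) Let $a:E\to\mathbb C$ be an $\mathsf H$-map that vanishes on $E^{\mathsf H}$. For every $\mathsf G$-map $\theta:\mathcal O\to\operatorname{ind}E$, the endomorphism $(\operatorname{ind}a)\theta$ of $\mathcal O$ is locally nilpotent.*

*(ii) Let $b:\mathbb C\to E$ be an $\mathsf H$-map whose image in $E_{\mathsf H}$ is zero. For every $\mathsf G$-map $\theta:\operatorname{ind}E\to\mathcal O$, the endomorphism $\theta(\operatorname{ind}b)$ of $\mathcal O$ is not invertible.*

*Proof.* (i) Put $\tau=(\operatorname{ind}a)\theta$. The $\mathsf G$-submodule $\mathcal O^{\mathsf N}$ is completely reducible under $\mathsf H$, which acts on it through $\mathsf H/\mathsf U$. So is its image under $\operatorname{ev}\circ\,\theta$. On a completely reducible module, an invariant functional that vanishes on the invariants is zero. Hence $\operatorname{ev}\circ\,\tau$ vanishes on $\mathcal O^{\mathsf N}$, and by (4.1) so does $\tau$.

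The spaces $\mathcal O_k=\{s:\mathfrak n^ks=0\}$ exhaust $\mathcal O$, and $\mathcal O_1=\mathcal O^{\mathsf N}$. Since $\tau$ commutes with $\mathfrak n$ and kills $\mathcal O_1$, it maps $\mathcal O_k$ into $\mathcal O_{k-1}$.

(ii) The restriction map $\mathbb C[\mathsf G/\mathsf N]\to\mathbb C[\mathsf H/\mathsf U]$ is onto and splits over $\mathsf H/\mathsf U$. Thus $\chi^{-1}$ occurs in some finite-dimensional $\mathsf G/\mathsf N$-module $W$. The $\mathsf H$-module $W'=W\otimes\chi$ is completely reducible, and $(W')^{\mathsf H}\cong W'_{\mathsf H}\neq0$.

Apply the functor $Z\mapsto \mathrm H^d(\mathsf G,Z\otimes W)$. By (4.1) and (4.2), it takes $\operatorname{ind}b$ to
$$
W'_{\mathsf H}\to(E\otimes W')_{\mathsf H},\qquad [w]\mapsto[b(1)\otimes w].
$$
We may choose $w$ invariant, and by hypothesis $b(1)=\sum(h_j-1)x_j$ with $h_j\in\mathsf H$ and $x_j\in E$. Then $b(1)\otimes w=\sum(h_j-1)(x_j\otimes w)$. The displayed map is therefore zero on a nonzero space, so $\operatorname{ind}b$ has no equivariant left inverse. ∎

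### 4.2 A splitting theorem

The proof below uses the vanishing of the trace of a non-invertible endomorphism of an indecomposable object, a device familiar from Benson and Carlson [15].

**Theorem 4.3.** *Under Assumption 4.1, let $B$ be a finite-dimensional $\mathsf G$-module and $A\subset B$ an $\mathsf H$-submodule. Suppose that every $\mathsf H$-map from a finite-dimensional $\mathsf G$-module to $B/A$ is covered by an $\mathsf H$-map to $B$. Then $A$ has an $\mathsf H$-invariant complement.*

*Proof.* Suppose that it has none.

*Step 1: an indecomposable summand.* Choose a decomposition $B=\bigoplus B_j$ into nonzero $\mathsf H$-submodules, with $A=\bigoplus(A\cap B_j)$ and as many summands as possible. Since $A$ has no complement, some summand $B'$ satisfies $0\ne A'\ne B'$, where $A'=A\cap B'$. Let $q:B\to B'$ and $p:B'\to C'=B'/A'$ be the projections.

Every $\mathsf H$-endomorphism of $B'$ that preserves $A'$ is invertible or nilpotent. Otherwise its Fitting projections, which are polynomials in it, would refine the decomposition. Consequently,
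$$
\operatorname{tr}r=0\quad\text{for } r\in\operatorname{End}_{\mathsf H}(B')\text{ with } r(B')\subset A'\text{ or } r(A')=0.\tag{4.3}
$$

*Step 2: a section after induction.* Composing with $q$ shows that $p$ inherits the covering hypothesis. The module $\operatorname{ind}C'$ has countable dimension, so it is an increasing union of finite-dimensional $\mathsf G$-submodules $V_n$. Let $S_n$ be the set of $\mathsf H$-maps $\lambda:V_n\to B'$ with $p\lambda=\operatorname{ev}$. It is a nonempty finite-dimensional affine space.

For fixed $n$, the images of the restrictions $S_k\to S_n$ stabilise as $k\to\infty$ to a nonempty affine space $S_n'$. Each restriction $S'_{n+1}\to S'_n$ is onto. A compatible sequence therefore exists, and by (4.1) it defines a $\mathsf G$-map
$$
\sigma:\operatorname{ind}C'\to\operatorname{ind}B',\qquad(\operatorname{ind}p)\sigma=\operatorname{id}.
$$

*Step 3: partial traces.* Regard
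$$
\Phi_2=\sigma\operatorname{ind}(pq),\qquad\Phi_1=\operatorname{ind}q-\Phi_2
$$
as endomorphisms of $\operatorname{ind}B=\mathcal O\otimes B$. The image of $\Phi_1$ lies in $\ker(\operatorname{ind}p)=\operatorname{ind}A'$. Let $\tau_j$ be the partial trace of $\Phi_j$ over $B$, that is, the $\mathsf G$-map
$$
\mathcal O\longrightarrow\mathcal O\otimes B\otimes B^*
\xrightarrow{\ \Phi_j\otimes 1\ }\mathcal O\otimes B\otimes B^*\longrightarrow\mathcal O,
$$
whose outer arrows insert $\operatorname{id}_B$ and take the trace. The partial trace of $\operatorname{ind}q$ is the scalar $\operatorname{tr}q$, so
$$
\tau_1+\tau_2=(\dim B')\operatorname{id}_{\mathcal O}.\tag{4.4}
$$

By (4.1), $\tau_1$ has the form $(\operatorname{ind}a)\theta$, where $a$ is the trace on $\operatorname{Hom}(B,A')\subset\operatorname{End}B$. For an $\mathsf H$-map $r:B\to A'$ we have $a(r)=\operatorname{tr}(r|_{B'})=0$ by (4.3). Lemma 4.2(i) shows that $\tau_1$ is locally nilpotent. Hence $\tau_2$ is invertible by (4.4).

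Similarly, $\tau_2$ has the form $\theta'(\operatorname{ind}b)$, where $b(1)=pq\in\operatorname{Hom}(B,C')$. The invariant functionals on $\operatorname{Hom}(B,C')$ are $r\mapsto\operatorname{tr}(tr')\big|_{r'=r}$, the trace of the composite $t\circ r$, with $t\in\operatorname{Hom}_{\mathsf H}(C',B)$. They all vanish on $pq$, because $\operatorname{tr}(tpq)=\operatorname{tr}(qtp)=0$ by (4.3). Thus $b(1)$ is zero in the coinvariants. Lemma 4.2(ii) shows that $\tau_2$ is not invertible, a contradiction. ∎

### 4.3 Existence of lifts

We return to the Lie group $G$. Neither $G$ nor $H$ is assumed algebraic.

**Theorem 4.4.** *Suppose that $G$ is amenable or, more generally, that $H$ acts completely reducibly on each composition factor of the $G$-module $\mathfrak g_{\mathbb C}$. The following are equivalent:*

1. *$\mathcal M$ has the lifting property.*
2. *$\mathcal M$ has the finite lifting property.*
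3. *$\mathcal M$ is reductive.*

*Proof.* First, amenability implies the more general hypothesis. On a finite-dimensional irreducible complex $G$-module the solvable radical acts by scalars, by Lie's theorem. The compact Levi subgroup preserves a Hermitian inner product. Thus $G$ preserves orthogonality, and every subgroup acts completely reducibly.

Proposition 3.3 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2. Let $\mathsf G$ and $\mathsf H$ be the Zariski closures of $\operatorname{Ad}_G$ and $\operatorname{Ad}_H$ in $\mathbf{GL}(\mathfrak g_{\mathbb C})$. Let $\mathsf N$ be the kernel of the action of $\mathsf G$ on the direct sum of the composition factors of $\mathfrak g_{\mathbb C}$. It is unipotent and normal. That direct sum is a faithful, completely reducible module for both $\mathsf G/\mathsf N$ and $\mathsf H/(\mathsf H\cap\mathsf N)$. Hence Assumption 4.1 holds.

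Finite-dimensional rational $\mathsf G$-modules are $G$-modules, and $H$-maps between rational $\mathsf H$-modules are $\mathsf H$-maps by density. By Lemma 3.2, Theorem 4.3 applies with $A=\mathfrak h_{\mathbb C}$ and $B=\mathfrak g_{\mathbb C}$. It gives an $H$-equivariant section $(\mathfrak g/\mathfrak h)_{\mathbb C}\to\mathfrak g_{\mathbb C}$. The real part of this section proves 3. ∎

Smooth nonlinear lifts do not avoid the obstruction. If $\dim V<\infty$ and $\Lambda$ satisfies (3.1), then the derivative of $\Lambda(o,\cdot)$ at $v=0$, when it exists, is an $H$-map that covers $f_o$.

## 5 Flag Manifolds and Primitive Actions

In this section we determine the non-reductive spaces with the lifting property within two further classes. We call $\mathcal M$ a *flag manifold* if $G$ is semisimple and $\mathfrak h_{\mathbb C}$ is parabolic, that is, contains a Borel subalgebra. In §5.1–§5.3, $\mathcal M$ is a flag manifold, sections are complex valued, and we write $\mathfrak g$ for $\mathfrak g_{\mathbb C}$ and $\mathfrak p$ for $\mathfrak h_{\mathbb C}$.

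A vector killed by a Borel subalgebra in a finite-dimensional module is killed by $\mathfrak g$. Hence
$$
\operatorname{Hom}_{\mathfrak p}(V,V')=\operatorname{Hom}_{\mathfrak g}(V,V')\tag{5.1}
$$
for finite-dimensional $\mathfrak g$-modules. In particular, a flag manifold other than a point is not reductive, since an invariant projection onto $\mathfrak p$ would make $\mathfrak p$ an ideal.

### 5.1 The Casimir operator

Choose a Cartan subalgebra $\mathfrak t\subset\mathfrak p$ and an ordering for which $\mathfrak p$ contains all *negative* root spaces. Let $I$ be the set of simple roots whose root spaces lie in $\mathfrak p$, and let $\mathfrak l$ be the corresponding Levi factor of $\mathfrak p$. Let $\mathfrak m$ be the sum of the root spaces outside $\mathfrak p$. The composition factors of $\mathfrak g$ under $\mathfrak p$ are its irreducible $\mathfrak l$-components.

Write $\beta\le\alpha$ if $\alpha-\beta$ is a sum of simple roots, possibly empty. With $\rho$ the half sum of the positive roots and the inner product induced by the Killing form, put
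$$
c(\mu)=(\mu,\mu+2\rho).
$$
A composition factor with highest weight $\mu$ is said to have *eigenvalue* $c(\mu)$.

A $\mathfrak p$-subquotient $E$ of $\mathfrak g$ defines a homogeneous bundle on the covering $G/H^\circ$ of $\mathcal M$, where $H^\circ$ is the identity component. It therefore defines a bundle near $o$, and on all of $\mathcal M$ if it is $H$-invariant. Write $\Gamma(E)$ for its smooth sections. Thus $\Gamma(\mathfrak g)$ consists of $\mathfrak g$-valued functions and $\Gamma(\mathfrak g/\mathfrak p)$ of vector fields. The algebra $\mathfrak g$ acts on sections by differential operators, and evaluation at $o$ is a $\mathfrak p$-map.

The Casimir element acts as a real, $G$-invariant differential operator $\mathcal C$. It commutes with $\mathfrak g$ and with inclusions and quotients of subquotients. For each positive root $\delta$, choose Killing-dual root vectors $x_\delta$ and $y_\delta$ of weights $\delta$ and $-\delta$. Then $\mathcal C$ is the sum of $2\sum y_\delta x_\delta$ and an element of $U(\mathfrak t)$ that acts on weight $\mu$ by $c(\mu)$. Since $\mathfrak t$ and the $y_\delta$ lie in $\mathfrak p$, the weight components of a section satisfy
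$$
(\mathcal Cs)(o)_\mu=c(\mu)\,s(o)_\mu+2\sum_{\delta>0}\big[y_\delta,\ (x_\delta s)(o)_{\mu+\delta}\big].\tag{5.2}
$$

If $E$ is irreducible, $\mathcal C$ acts on $\Gamma(E)$ by the eigenvalue of $E$ [10, Theorem 1]. For general $E$, it follows that $\prod(\mathcal C-c_j)$ vanishes on $\Gamma(E)$, where the $c_j$ are the eigenvalues of the composition factors, with multiplicity. The projections $\Pi_c$ onto the generalised eigenspaces are therefore real polynomials in $\mathcal C$. They sum to the identity, and $\Pi_c\Gamma(E)=0$ if no factor of $E$ has eigenvalue $c$.

### 5.2 Exceptional roots

**Definition 5.1.** A simple root $\gamma\notin I$ is *exceptional* if the connected component $D$ of $\gamma$ in the Dynkin subdiagram on $I\cup\{\gamma\}$ has type $B_k$, $C_k$ ($k\ge2$) or $G_2$, and $\gamma$ is the short end node of $D$.

In a simple ideal with two root lengths, let $m\in\{2,3\}$ be the ratio of the squared lengths.

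**Lemma 5.2.** *Consider pairs $\beta<\alpha$ with $c(\beta)=c(\alpha)$, where $\alpha$ is the highest weight of a factor of $\mathfrak g/\mathfrak p$ and $\beta$ is the highest weight of a factor of $\mathfrak g$.*

*(i) In every such pair, $\beta$ is a long positive root and $\alpha=\beta+(m-1)\gamma$ for a short simple root $\gamma$.*

*(ii) If the factor with highest weight $\beta$ belongs to $\mathfrak p$, then $\gamma$ is exceptional.*

*(iii) Every exceptional root $\gamma$ arises from such a pair, with $\beta$ the highest root of $D\setminus\{\gamma\}$.*

*Proof.* (i) For a positive root $\delta$ we have $c(\delta)>0$ and $c(-\delta)=|\delta|^2(1-\langle\rho,\delta^\vee\rangle)\le0$. Also $c(0)=0$. Hence $\beta$ is a positive root, in the same simple ideal as $\alpha$. Write $\alpha-\beta=\sum n_j\alpha_j$ in simple roots. Since $2(\rho,\alpha_j)=|\alpha_j|^2$, equality of the eigenvalues means
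$$
|\beta|^2-|\alpha|^2=\sum n_j|\alpha_j|^2.\tag{5.3}
$$
So $\beta$ is long and $\alpha$ is short. With short roots normalised to length one, both sides equal $m-1$. For $m=2$ the difference is one short simple root. For $m=3$ it is twice the unique short simple root of $G_2$.

(ii) Now $\beta$ is the highest root of a connected component $J$ of $I$, and $\gamma\notin I$. The support $D=J\cup\{\gamma\}$ of the root $\alpha$ is connected. For $\delta\in I\setminus J$, dominance of $\alpha$ for $\mathfrak l$ gives
$$
0\le(\alpha,\delta)=(m-1)(\gamma,\delta)\le0.
$$
Hence $D$ is a component of $I\cup\{\gamma\}$. It has two root lengths, and $\gamma$ is an end node because $J$ is connected.

It remains to exclude $D=F_4$. In that case $J=B_3$, whose highest root is orthogonal to its short simple root $\delta$. Then $(\alpha,\delta)=(\gamma,\delta)<0$, contrary to dominance.

(iii) In standard coordinates the roots are:

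| $D$ | $\gamma$ | $\beta$ | $\alpha$ |
|---|---|---|---|
| $B_k$ | $\varepsilon_k$ | $\varepsilon_1-\varepsilon_k$ | $\varepsilon_1$ |
| $C_k$ | $\varepsilon_1-\varepsilon_2$ | $2\varepsilon_2$ | $\varepsilon_1+\varepsilon_2$ |
| $G_2$ | short simple | long simple | $\beta+2\gamma$ |

Each row satisfies (5.3). Adding an element of $I$ to $\alpha$ or $\beta$ never gives a root. This is read from the table for elements of $D$, and follows from connectedness of supports for the others. Both roots are therefore highest weights. ∎

### 5.3 Existence of lifts

**Theorem 5.3.** *A flag manifold has the lifting property of Definition 3.1 if and only if it has no exceptional root. In that case one $G$-invariant differential operator lifts every equivariant system.*

*Proof. Sufficiency.* Every $\mathfrak p$-submodule $F\subset\mathfrak g$ is a sum of weight spaces, so $F=(F\cap\mathfrak p)\oplus(F\cap\mathfrak m)$. Thus intersection with $\mathfrak p$ commutes with sums of submodules. For each eigenvalue $c$ of $\mathfrak g/\mathfrak p$, there is consequently a largest submodule $F_c$ such that $F_c\cap\mathfrak p$ has no factor of eigenvalue $c$. Complex conjugation and $H$ preserve $\mathfrak p$ and $\mathcal C$, so they preserve $F_c$. It therefore defines a real, $G$-invariant subbundle over all of $\mathcal M$.

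Let $\alpha$ be the highest weight of an $\mathfrak l$-component of $\mathfrak m$ with eigenvalue $c$. All weights of $U(\mathfrak p)x_\alpha$ are at most $\alpha$. Since there is no exceptional root, Lemma 5.2 shows that this submodule lies in $F_c$. Hence $\mathfrak g/(F_c+\mathfrak p)$ has no factor of eigenvalue $c$. For every vector field $v$, it follows that $\Pi_cv$ is a section of $(F_c+\mathfrak p)/\mathfrak p$.

Choose a real smooth bundle map $\sigma_c$ from $T\mathcal M$ to the bundle of $F_c$ such that $\pi\sigma_c$ is the identity on $(F_c+\mathfrak p)/\mathfrak p$. It need not be invariant. Define
$$
\Lambda v=\sum_c\Pi_c\,\sigma_c\,\Pi_c v.\tag{5.4}
$$
The term indexed by $c$ lies in $\Pi_c\Gamma(F_c)$ and projects to $\Pi_cv$. It is the only section with these two properties, because $\Pi_c\Gamma(F_c\cap\mathfrak p)=0$. Uniqueness makes it $G$-equivariant in $v$. Thus (5.4) is a real invariant differential operator with $\pi\Lambda v=v$.

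*Necessity.* Let $\gamma$ be exceptional, take $\alpha$ and $\beta$ from Lemma 5.2(iii), and put $c=c(\alpha)=c(\beta)$. We construct an eigenvector of $\mathcal C$ that cannot be lifted to an eigenvector.

Let $F=\mathfrak p+U(\mathfrak p)x_\alpha$. All weights of $F/\mathfrak p$ are at most $\alpha$, and $F/\mathfrak p$ has an irreducible quotient $E$ of highest weight $\alpha$. No other factor of $F/\mathfrak p$ has eigenvalue $c$. Indeed, by Lemma 5.2(i), its highest weight would be a long root in which $\gamma$ has coefficient between $1$ and $m-1$. But integrality of coroots makes the coefficient of a short simple root in a long root divisible by $m$. Therefore $(\mathcal C-c)\Pi_c=0$ on $\Gamma(F/\mathfrak p)$.

Since $x_\gamma\notin\mathfrak p$, it differentiates in a nonzero complex direction at $o$. We can thus choose $w\in\Gamma(F/\mathfrak p)$, compactly supported near $o$, with $(x_\gamma^{m-1}w)(o)_\alpha\ne0$. Put $v=\Pi_cw$, extended by zero to $\mathcal M$. The sections $v$ and $w$ have the same image in $\Gamma(E)$, so
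$$
\mathcal Cv=cv,\qquad(x_\gamma^{m-1}v)(o)_\alpha\neq0.\tag{5.5}
$$

Suppose that the identity system has an equivariant lift $\Lambda$, and extend it complex linearly. By continuity, $\Lambda$ commutes with $\mathfrak g$ and hence with $\mathcal C$. The section $s=\Lambda v$ satisfies $\mathcal Cs=cs$, and near $o$ it is a section of $F$ because $\pi s=v$. Each $x_\gamma^js$ is also a section of $F$ near $o$ with eigenvalue $c$.

Let $\mu=\beta+j\gamma$ with $0\le j\le m-2$. No weight of $\mathfrak p$ exceeds $\beta$, since $\beta$ is the highest root of a component of $I$. So if $\delta>0$ and $\mu+\delta$ is a weight of $F$, then $\mu+\delta\le\alpha$, which forces $\delta=\gamma$. Equation (5.2), applied to $x_\gamma^js$, reduces to
$$
(c-c(\mu))\,(x_\gamma^js)(o)_\mu=2\big[y_\gamma,\ (x_\gamma^{j+1}s)(o)_{\mu+\gamma}\big].
$$
The map $\operatorname{ad}y_\gamma$ is injective on the root space of $\mu+\gamma$, because $\mu$ is a root.

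For $j=0$ the left side vanishes, so $(x_\gamma s)(o)_{\beta+\gamma}=0$. If $m=3$, the equation for $j=1$ then gives $(x_\gamma^2s)(o)_{\beta+2\gamma}=0$. In both cases $(x_\gamma^{m-1}s)(o)_\alpha=0$. Applying $\pi$ contradicts (5.5). ∎

In particular, every flag manifold of type $A$, $D$ or $E$ has the lifting property. For $\mathbf{SL}(n+1)$ acting on bearings, one recovers a known splitting operator of the kind constructed in [9]. In an affine chart centred at the current state, it lifts $v$ to the element of $\mathfrak{sl}(n+1)$ that generates
$$
x\mapsto v(0)+\mathrm Dv(0)x+\tfrac1{n+1}\big(x^\top\nabla\operatorname{div}v(0)\big)x.
$$

For finite-dimensional inputs the answer is different, and follows from the theorem of Onishchik and Demazure.

**Proposition 5.4.** *A flag manifold fails the finite lifting property if and only if it has an exceptional root for which $D$ is the whole diagram of a simple ideal of $\mathfrak g$.*

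*Proof.* Let $\mathcal W$ be the finite-dimensional space of holomorphic vector fields on the complex flag variety of $(\mathfrak g,\mathfrak p)$. It is a $G$-module, and evaluation $\mathcal W\to\mathfrak g/\mathfrak p$ is an $H$-map. For finite-dimensional $V$, Frobenius reciprocity gives
$$
\operatorname{Hom}_{\mathfrak p}(V,\mathfrak g/\mathfrak p)=\operatorname{Hom}_{\mathfrak g}(V,\mathcal W).
$$
If $\mathfrak g\to\mathcal W$ is onto, it splits by complete reducibility. Since $G$ is connected, Lemma 3.2 then lifts every system with finite-dimensional input. Conversely, a lift for $V=\mathcal W$ is, by (5.1), a right inverse of $\mathfrak g\to\mathcal W$.

By [11, 12], this map is onto unless some simple factor has type $B_k$, $C_k$ or $G_2$ and its parabolic omits only the short end node. This is the stated condition. ∎

For example, let $\mathbf{Sp}(6,\mathbb R)$ act on pairs consisting of an isotropic plane and a line in it. Then $I=\{\alpha_3\}$, and $\alpha_2$ is exceptional with $D=C_2$. Every system with finite-dimensional input lifts, but the lifting property fails.

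### 5.4 Primitive actions

From here on, $\mathfrak g$ again denotes the real Lie algebra.

**Theorem 5.5.** *Let a connected Lie group act transitively, effectively and primitively on $\mathcal M$. Then $\mathcal M$ has the lifting property unless the action is locally isomorphic to one of the following, with $\mathbb K=\mathbb R$ or $\mathbb C$ and $k\ge2$:*

1. *$\mathbf{Sp}(2k,\mathbb K)$ on the lines in $\mathbb K^{2k}$.*
2. *The split special orthogonal group of $\mathbb K^{2k+1}$ on isotropic $k$-planes.*
3. *The split group $G_2$ over $\mathbb K$ on the null lines in $\mathbb K^7$.*

*In each of these cases even the finite lifting property fails.*

*Proof.* Effectiveness implies that $\mathfrak h$ contains no nonzero ideal of $\mathfrak g$. If $\mathfrak g$ is not semisimple, it has a nonzero abelian ideal $\mathfrak a$. Maximality gives $\mathfrak g=\mathfrak h+\mathfrak a$. Then $\mathfrak h\cap\mathfrak a$ is an ideal, hence zero, and $\mathcal M$ is reductive.

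If $\mathfrak g$ is semisimple, then $\mathfrak h$ is nonzero and is its own normalizer. It is therefore the Lie algebra of its normalizer $Q$ in the algebraic adjoint group, and $Q$ contains $\operatorname{Ad}_H$. If $Q$ is reductive, so is $\mathcal M$. Otherwise $Q$ normalises its nontrivial unipotent radical. By Borel and Tits [16], such a group lies in a proper parabolic subgroup defined over $\mathbb R$. So $\mathfrak h$ is a maximal parabolic subalgebra. A parabolic is the sum of its intersections with the simple ideals, so effectiveness and maximality make $\mathfrak g$ simple.

A maximal real parabolic omits one white node of the Satake diagram, or one pair joined by an arrow [17, §3.2]. When there are two root lengths, this means one node in each simple ideal of $\mathfrak g_{\mathbb C}$. An exceptional root therefore has $D$ equal to the diagram of such an ideal. Among the real forms of $B_k$, $C_k$ and $G_2$, the short end node is white only for the split form. Together with the complex groups, this gives the list. Theorem 5.3 and Propositions 3.3 and 5.4 complete the proof. ∎

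These results also show that, for matrix groups, no weaker condition on $G$ alone can replace amenability in Theorem 4.4.

**Corollary 5.6.** *A connected matrix Lie group is amenable if and only if each of its homogeneous spaces with the lifting property is reductive.*

*Proof.* One direction is Theorem 4.4. If $G$ is not amenable, it has a connected noncompact simple subgroup $S$. This subgroup is closed, as is every connected semisimple group of matrices. Choose a proper parabolic $P\subset S$ with no exceptional root. A Borel subgroup serves if $S$ is split or complex. Otherwise any maximal parabolic serves, by the preceding proof.

Let $\mathcal M=G/P$, so that $\mathfrak h$ is the Lie algebra of $P$. Write $\mathfrak g=\mathfrak s\oplus\mathfrak r$, where $\mathfrak s$ is the Lie algebra of $S$ and $\mathfrak r$ is $S$-invariant. The decomposition $\mathfrak g/\mathfrak h=\mathfrak s/\mathfrak h\oplus\mathfrak r$ splits each vector field invariantly as $v=v'+v''$, with $v'$ tangent to the fibres of $G/P\to G/S$. Let $\Lambda_S$ be the operator (5.4) on $S/P$. Then
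$$
\lambda(v)=\Lambda_S(v'|_{S/P})(o)+v''(o)
$$
is a $P$-map that covers evaluation and depends on a finite jet of $v$. Formula (3.2) gives the lifting property.

A $P$-invariant projection $\mathfrak g\to\mathfrak h$ would restrict to one on $\mathfrak s$, which (5.1) excludes. So $\mathcal M$ is not reductive. ∎

## 6 Observer Design

In [4], the equivariant lift makes the drift of the error dynamics depend only on the error and a transformed input. The following elementary rearrangement of that computation shows that this conclusion holds without an equivariant lift.

**Proposition 6.1.** *Let $f$ be an equivariant system on any homogeneous space. Choose any linear right inverse $\sigma$ of $\mathrm d\phi_o$, and put $\lambda(w)=\sigma f(o,w)$. For an innovation $\Delta_t\in\mathfrak g$, consider the observer*
$$
\dot{\hat X}=\mathrm dR_{\hat X}\big(\lambda(w)+\Delta_t\big),\qquad w=\psi_{\hat X^{-1}}(v),\qquad\hat\xi=\phi_{\hat X}(o),\tag{6.1}
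$$
*where $R_{\hat X}$ is right translation. Along $\dot\xi=f(\xi,v)$, the error $e=\phi_{\hat X^{-1}}(\xi)$ satisfies*
$$
\dot e=f(e,w)-\mathrm d\phi_e\lambda(w)-\mathrm d\phi_e\Delta_t .\tag{6.2}
$$
*When $\Delta_t=0$, the origin is an equilibrium for every input.*

*Proof.* Differentiating $\phi_{\hat X}(e)=\xi$ gives
$$
\mathrm d\phi_{\hat X}\big(\dot e+\mathrm d\phi_e(\lambda(w)+\Delta_t)\big)=f(\xi,v)=\mathrm d\phi_{\hat X}f(e,w).
$$
This is (6.2). The last claim follows from $\mathrm d\phi_o\lambda(w)=f(o,w)$. ∎

If an equivariant lift exists, using $\lambda=\Lambda(o,\cdot)$ in (6.1) gives the observer of [4]. That lift supplies the additional property that the left-trivialised velocity of the internal model depends on $\hat X$ only through the estimate $\hat\xi$.

## 7 Conclusion

Equivariance of a system does not guarantee an equivariant lift. For connected amenable symmetry groups, all systems lift exactly on the reductive spaces. On flag manifolds, all systems have continuous lifts exactly when there is no exceptional root, and among effective primitive actions only three families fail. The classification for general imprimitive actions of non-amenable groups remains open. In every case, the observer (6.1) retains the form of the error dynamics used in equivariant filter design.
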